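# The gradient complexity of regression on sparse and non-Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the hardness of linear regression on Wishart instances is special to Gaussian data. Consider a $d\times d$ data matrix with i.i.d. entries, each nonzero with probability $p\ge \mathrm{polylog}(d)/d$. We show that if the law of the nonzero entries dominates a multiple of a Gaussian, then solving a typical instance to polynomial accuracy takes $\Theta(pd)$ products with the data matrix. Up to a factor of $\log^2 d$, the same holds for every centered law with a third moment whose density is bounded below on some interval.

The proof does not use rotation invariance of the data. We show that a solver must learn the sign of the determinant, and that a small fraction of the data, however adaptively measured, says almost nothing about this sign.

## 1 Introduction

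Braverman, Hazan, Simchowitz and Woodworth [2] proved that randomized algorithms need $\widetilde\Omega(d)$ gradient queries to solve a $d$-dimensional regression problem to polynomial accuracy. Their argument rests on the Wishart matrix, the Gram matrix of a square Gaussian data set. After any sequence of queries, a suitable rotation exposes a smaller Wishart matrix about which nothing has been learned. This leaves open whether random data is hard in general, or only random data with this exact symmetry.

**The role of the entry distribution.** The answer must depend on the distribution. If the entries of the data matrix $X$ are random signs, or take countably many values, then one product $Xv$ with a generic $v$ determines $X$. For continuous laws such as the uniform or Laplace law this shortcut disappears. So does the existing proof, since the unobserved corner of the rotated matrix is no longer independent of the answers.

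**Sparse data.** One motivation of [2] was to learn whether first order methods can exploit sparsity at high accuracy. The sparse instances there consist of one dense block with padding. If the nonzero entries are instead scattered at random, there is no large dense block to work with, and rotation invariance fails even when those entries are Gaussian.

**Our results.** We show that for continuous data, sparse or dense, solving the regression problem is about as hard as reading the entire matrix.

| Nonzero entries | Fraction nonzero | Lower bound | Upper bound |
|---|---|---|---|
| Gaussian-based instances [2, 16] | $1$ | $d/(\log^2 d\,\log\log d)$ | $d$ |
| Gaussian, Laplace, logistic, … (this paper) | $p$ | $pd$ | $pd$ |
| Uniform, exponential, … (this paper) | $p$ | $pd/\log^2 d$ | $pd$ |
| Countably supported | any | – | $1$ |

*Table 1: Matrix-vector products needed for regression, up to constants. The first row concerns solvers with a worst-case guarantee. The next two concern typical random instances at polynomial accuracy.*

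Our lower bounds hold even if the algorithm is told the sparsity pattern, and even if each product is replaced by $d$ arbitrary, adaptively chosen linear measurements of $X$. For dense data we also extend the least eigenvalue lower bound of [2] to the same distributions.

**Related Work.** Simchowitz, El Alaoui and Recht [13] proved query lower bounds for PCA using a deformed Gaussian Wigner matrix. Sun, Woodruff, Yang and Zhang [14] studied many other problems in the matrix-vector model. Building on Chewi et al. [3], Dereziński, Epperly and Meyer [5] obtained the optimal worst-case dependence on condition number and accuracy in high dimension, and Shamir [12] gave a short proof. These three works conjugate a fixed spectrum by a uniformly random rotation.

Closest to our setting, Wu and Fang [16] extend the argument of [2] to products with a dense Gaussian matrix and its transpose. Dorn et al. [6] analyze a Wishart matrix under scalar queries. We know of no earlier lower bound of this strength for non-Gaussian i.i.d. data or for a random sparsity pattern.

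Childs [4] uses determinantal witnesses to prove quantum matrix-vector lower bounds, so testing an algorithm against a determinant is not a new idea. Our task is to make such a test work when only a scattered set of entries is smooth, and to test against the sign of the determinant on a typical instance.

**Proof Techniques.** Suppose an algorithm has found $\hat x$ with $X\hat x\approx y$. Every singular matrix consistent with its observations must then have a left null vector almost orthogonal to $y$. This is unlikely for random $y$, so the posterior distribution of $X$ lies almost entirely on one side of the hypersurface $\det X=0$. We make this precise with the root counting argument that Kane [8] used to bound Gaussian surface area.

It remains to show that the sign of $\det X$ cannot be predicted. As is common in universality proofs [7], we split a Gaussian component off the data, and we reveal everything else. The determinant is affine in each row, so it is harmonic in the Gaussian variables. Averaging it over the *unmeasured* directions is therefore the same as adding imaginary noise in the *measured* directions. There are few of those, and this makes the posterior mean of $\det X$ exponentially smaller than its typical size.

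To pass from the determinant to its sign, we write $1/|\det X|$ as a Gaussian integral. This turns the data distribution into a mixture of Gaussian laws that still have independent rows, and the same estimate applies to each of them.

### 1.1 Notation

We write $X_i$ for row $i$ of $X$, $\circ$ for the entrywise product, $\|\cdot\|_F$ for the Frobenius norm, and $\varphi$ for the standard normal density. We set $\operatorname{sgn}0=0$. The constants $c,C>0$ depend only on the entry law and may change from line to line. The dimension $d$ is always sufficiently large, and $o(1)$ terms are uniform over $p$ and over algorithms.

## 2 Main Results

We first specify the data and the query model.

**Definition 2.1 (Random Data).** Let $\xi$ have mean $0$, variance $1$ and $\mathbb E|\xi|^3<\infty$. We call $\xi$ *admissible* if its law dominates a positive multiple of the uniform law on some interval. We call it *strongly admissible* if its law dominates a positive multiple of a nondegenerate Gaussian law. Put
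$$\Lambda=1\ \text{ if $\xi$ is strongly admissible},\qquad \Lambda=\log d\ \text{ otherwise}.$$
We write $X\sim\mathcal D(\xi,p,d)$ if $X\in\mathbb R^{d\times d}$ has entries $X_{ij}=b_{ij}\xi_{ij}/\sqrt p$. Here the $\xi_{ij}$ are copies of $\xi$, the $b_{ij}$ are Bernoulli$(p)$, and all are independent.

Subject to the moment conditions, any density that is continuous and positive at one point is admissible. The Gaussian, Laplace and logistic laws are strongly admissible, as is any law smoothed by independent Gaussian noise.

**Definition 2.2 (Query Model).** An algorithm is given the pattern $(b_{ij})$ and makes adaptive, randomized queries to $X$. A *product* returns $Xv$ or $X^\top v$ for a chosen vector $v$. A *measurement* returns $\operatorname{tr}(Q^\top X)$ for a chosen matrix $Q$.

A product can be simulated by $d$ measurements. A gradient of $\|Xx-y\|^2$, or a multiplication by $X^\top X$, can be simulated by two products. Lower bounds in this model therefore apply to the gradient oracle.

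### 2.1 Lower Bounds for Linear Regression

**Theorem 2.1 (Lower Bound for Regression).** *For every admissible $\xi$ there is a $c>0$ such that the following holds for each fixed $\gamma\in(0,1)$. Let $(\log d)^8/d\le p\le1$, and let $X\sim\mathcal D(\xi,p,d)$ and $y\sim\mathcal N(0,I_d)$ be independent. Suppose an algorithm is given $y$, makes at most $c\gamma\,pd^2/\Lambda^2$ measurements, and outputs $\hat x$. Then*
$$\mathbb P\big[\|X\hat x-y\|\le d^{-\gamma}\big]=o(1).$$
*In particular, this holds for algorithms that make at most $c\gamma\,pd/\Lambda^2$ products.*

The matrix $X$ is invertible with probability $1-o(1)$ by Lemma 3.3, so the optimal residual is zero. The theorem also covers labels $Xx_\star+y$ from a linear model, since these can be formed from $y$ with one product.

**Remark 1.** Since $\|y\|\approx\sqrt d$, the relative accuracy in Theorem 2.1 is $d^{-1/2-\gamma}$. The exponent $1/2$ cannot be lowered. A dense Gaussian $X$ has $O(d^\gamma)$ singular values below $d^{\gamma-1}\|X\|$ with high probability [15]. Chebyshev iteration removes the other components of $y$ with $O(d^{1-\gamma}\log d)$ products, and so reaches relative accuracy $d^{-1/2+\gamma}$.

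**Implications for sparsity.** With high probability, no row of $X$ has more than $2pd$ nonzero entries. The products $Xv$ with $v=(1^j,2^j,\dots,d^j)$ for $0\le j<2pd$ then determine each row through a Vandermonde system. Hence, for strongly admissible data, the complexity of regression is $\Theta(pd)$ products, or $\Theta(pd^2)$ measurements.

Under standard sparse multiplication each product costs $\Theta(pd^2)$ operations. Such first order methods therefore need $\Omega(p^2d^3)$ operations on typical instances.

### 2.2 Eigenvalue Problems

Our second result concerns the non-Gaussian analogue of the Wishart matrix. It is proved in Appendix A.

**Theorem 2.2 (Lower Bound for the Least Eigenvalue).** *For every admissible $\xi$ there is a $c>0$ such that the following holds. Let $X\sim\mathcal D(\xi,1,d)$ and $W=X^\top X/d$. Any estimate $\hat\lambda$ computed from at most $cd^2/\Lambda^2$ measurements, and so any estimate computed from at most $cd/\Lambda^2$ products, satisfies*
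$$\mathbb P\big[|\hat\lambda-\lambda_{\min}(W)|\ge c/d^2\big]\ge c.$$

**Remark 2.** Three questions remain open. We do not know whether the factor $\Lambda^2$ can be removed for all admissible laws. We do not recover the sharp threshold $(1-\beta)d$, for every $\beta>0$, that [2] obtains for Gaussian data. Finally, our upper bound for $p=o(1)$ uses products with $X$, and we do not show that $O(pd)$ gradients alone suffice.

## 3 Proof of Theorem 2.1

We start by locating a Gaussian inside the data. Proofs not given in this section appear in Section 4.

**Lemma 3.1 (Gaussian Component).** *Let $\xi$ be admissible. There is a variable $\xi'=\mu+\sigma\chi\zeta$ within total variation distance $2d^{-3}$ of $\xi$, where $\chi\in\{0,1\}$ and $\zeta\sim\mathcal N(0,1)$ is independent of $(\mu,\chi)$. The probability $w=\mathbb P[\chi=1]$ is a positive constant, and $c/\Lambda\le\sigma^2\le C/\Lambda$. With $\alpha:=w\sigma^2/4$, we have $\alpha\le1/3$ and:*

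1. *$\mathbb E\mu=0$ and $\mathbb E\mu^2\le1-3\alpha$;*
2. *$\mathbb E\xi'^2\ge1$, $\mathbb E|\xi'|^3\le C$, and $|\mathbb Ee^{iu\xi'}|\le1-c\min(u^2,1)$ for all real $u$.*

Replacing $\xi$ by $\xi'$ changes every probability by at most $2/d$, so we make this replacement from now on. Then
$$X=M+\tau\,J\circ Z,\qquad \tau^2=\sigma^2/p\le C\alpha/p, \tag{1}$$
where $M_{ij}=b_{ij}\mu_{ij}/\sqrt p$, $J_{ij}=b_{ij}\chi_{ij}$, and $Z$ is an independent standard Gaussian matrix.

We give the algorithm a $\sigma$-field $\mathcal I$ of side information. It is independent of $Z$ and contains $M$, $J$, the pattern, the labels and the random seed. Let $\mathcal F$ be generated by $\mathcal I$ and the answers to the measurements.

We recall the standard description of adaptive Gaussian measurements. Suppose $g\sim\mathcal N(0,I)$ is measured at most $K$ times, and let $P$ project onto the span of the measured directions. After discarding redundant directions and orthonormalizing the rest, each answer is a fresh standard normal, by induction. Consequently,
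$$\|Pg\|^2\text{ is stochastically at most }\chi^2_K,\qquad\text{and given the answers, }\ g\sim\mathcal N(Pg,\,I-P). \tag{2}$$

Our main technical result concerns a smoothed sign of the determinant. Let $R=\exp(C_1\log^2d)$ for a large constant $C_1$, and define
$$S(X):=\det X\int_{\|x\|\le R}\ \prod_{i=1}^d\varphi(X_i\cdot x)\,dx .$$
For invertible $X$, substituting $z=Xx$ gives
$$S(X)=\operatorname{sgn}(\det X)\cdot\mathbb P_{z\sim\mathcal N(0,I)}\big[\|X^{-1}z\|\le R\big]. \tag{3}$$
In particular, $|S|\le1$.

**Theorem 3.2 (The Sign is Unpredictable).** *There is a $c_0>0$ such that, after any $K\le c_0\alpha^2pd^2$ adaptive measurements,*
$$\mathbb E\,\big|\mathbb E[S(X)\mid\mathcal F]\big|\le2e^{-\alpha d/16}.$$

A crude invertibility estimate removes the smoothing.

**Lemma 3.3.** *With probability $1-o(1)$, $X$ is invertible and $\|X^{-1}\|\le\exp(C\log^2d)$.*

For large enough $C_1$, this lemma and (3) give
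$$\mathbb E\,|S(X)-\operatorname{sgn}\det X|=o(1). \tag{4}$$

The last ingredient says that a solver does learn the sign.

**Proposition 3.4 (Sign-to-Regression Reduction).** *Let $y_1,\dots,y_k$ be i.i.d. $\mathcal N(0,I_d)$ vectors that are $\mathcal I$-measurable and independent of $(M,J,Z)$. Suppose an algorithm outputs $\hat x_1,\dots,\hat x_k$ and has measured every coordinate of every $X\hat x_l$. For $\varepsilon>0$, let $\mathcal E\in\mathcal F$ be the event that $\|X\hat x_l-y_l\|\le\varepsilon$ for all $l$. If $X'$ is a conditionally independent copy of $X$ given $\mathcal F$, then*
$$\mathbb P\big[\mathcal E\cap\{\det X\cdot\det X'<0\}\big]\le\frac d2\,(2\varepsilon)^k.$$

*Proof of Theorem 2.1.* Let $\beta$ be the success probability, $\varepsilon=d^{-\gamma}$, and $k=\lceil2/\gamma\rceil\le3/\gamma$. Run the algorithm $k$ times on the same $X$, with independent labels and seeds, and measure each $X\hat x_l$. This takes at most $3cpd^2/\Lambda^2+kd$ measurements. Since $\alpha\asymp1/\Lambda$, Theorem 3.2 applies when $c$ is small. The runs are i.i.d. given $X$ and its pattern, so Jensen's inequality gives $\mathbb P[\mathcal E]\ge\beta^k$.

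Let $\pi_+,\pi_-,\pi_0$ be the probabilities, given $\mathcal F$, that $\det X$ is positive, negative or zero. Theorem 3.2 and (4) give $\mathbb E|\pi_+-\pi_-|=o(1)$, and Lemma 3.3 gives $\mathbb E\pi_0=o(1)$. Also,
$$\mathbb P[\det X\det X'<0\mid\mathcal F]=2\pi_+\pi_-=\frac{(1-\pi_0)^2-(\pi_+-\pi_-)^2}{2}.$$
Integrating over $\mathcal E$ and applying Proposition 3.4, we obtain
$$\beta^k\le\mathbb P[\mathcal E]\le d(2\varepsilon)^k+o(1)\le 2^k/d+o(1).$$
As $k$ is fixed, $\beta=o(1)$. ∎

### 3.1 Proof of Theorem 3.2

We first treat the determinant itself, for any Gaussian matrix with independent rows.

**Lemma 3.5 (Correlation with the Determinant).** *Let $g=(g_1,\dots,g_d)$ be a standard Gaussian vector split into blocks. Let $\mathcal L$ be a linear map into $\mathbb R^{d\times d}$ such that row $i$ of $\mathcal L(g)$ depends only on $g_i$, and $\|\mathcal L(g)\|_F\le\tau\|g\|$. For fixed matrices $M,D$, put $Y=M+D+\mathcal L(g)$. Let $F\in[-1,1]$ be computed from $K$ adaptive measurements of $Y$. Then for any $\rho>0$ with $\lambda:=\tau^2/\rho^2\le1/4$,*
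$$\big|\mathbb E[F\det Y]\big|\le\det(MM^\top+\rho^2I)^{1/2}\exp\big(\|D\|_F^2/\rho^2+3\lambda K\big).$$

*Proof.* The polynomial $f(g)=\det Y$ is affine in each coordinate of $g$, so $\Delta f=0$. Each measurement of $Y$ is a linear measurement of $g$ plus a known constant. Condition on the answers and let $P$ be as in (2). Write $\Delta=\Delta_P+\Delta_{I-P}$, where the two terms are the Laplacians along the range and the kernel of $P$.

These operators commute, and their exponential series terminate on polynomials. Thus $e^{\Delta_{I-P}/2}f=e^{-\Delta_P/2}e^{\Delta/2}f=e^{-\Delta_P/2}f$. With $g'$ an independent copy of $g$, it follows that
$$\mathbb E[f(g)\mid\text{answers}]=(e^{\Delta_{I-P}/2}f)(Pg)=(e^{-\Delta_P/2}f)(Pg)=\mathbb E_{g'}f(Pg+iPg'). \tag{5}$$

For any complex matrix $E$, factor $M+E=\begin{bmatrix}M&\rho I\end{bmatrix}\begin{bmatrix}I\\E/\rho\end{bmatrix}$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
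$$|\det(M+E)|^2\le\det(MM^\top+\rho^2I)\det(I+E^*E/\rho^2)\le\det(MM^\top+\rho^2I)\,e^{\|E\|_F^2/\rho^2}.$$
In (5) we have $E=D+\mathcal L(Pg)+i\mathcal L(Pg')$, so
$$\frac{\|E\|_F^2}{2\rho^2}\le\frac{\|D\|_F^2}{\rho^2}+\lambda\|Pg\|^2+\frac\lambda2\|Pg'\|^2.$$
Take expectations, first over $g'$ and then over $g$. The result follows from (2) and the bound $\mathbb Ee^{t\chi_K^2}\le e^{2tK}$ for $0\le t\le1/4$. ∎

We also need to know the total weight of the integral defining $S$. Let $q(x):=\mathbb E\,\varphi(X_1\cdot x)$. The next lemma shows that this weight is at most about $1/\sqrt{d!}$.

**Lemma 3.6.** *If $0\le\lambda\le C/(\alpha pd)$, then*
$$\int_{\|x\|\le R}q(x)^{(1-2\lambda)d}\,dx\le\frac{e^{\alpha d/8}}{\sqrt{d!}}.$$

*Proof of Theorem 3.2.* It suffices to bound $|\mathbb E[FS(X)]|$ for every $\mathcal F$-measurable $F\in[-1,1]$. Set $\rho=\alpha\sqrt d/8$. Then $\lambda=\tau^2/\rho^2\le C/(\alpha pd)=o(1)$, and $3\lambda K\le\alpha d/16$ if $c_0$ is small.

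*Step 1: the revealed part has a small determinant.* The entries of $M$ are i.i.d. and centered, with variance at most $s:=1-\alpha$. An $n\times n$ minor of $M$ therefore has second moment at most $n!\,s^n$. By Cauchy–Binet,
$$\mathbb E\det(MM^\top+\rho^2I)\le\sum_{j=0}^d\rho^{2j}\binom dj^2(d-j)!\,s^{d-j}\le d!\,s^d\sum_{j\ge0}\frac{(\rho^2d/s)^j}{(j!)^2}\le d!\,s^de^{2\rho\sqrt{d/s}}.$$
Since $s\ge2/3$, this is at most $d!\,e^{-5\alpha d/8}$. By Markov's inequality, the event
$$\mathcal G=\big\{\det(MM^\top+\rho^2I)\le d!\,e^{-\alpha d/2}\big\}\in\mathcal I$$
fails with probability at most $e^{-\alpha d/8}$.

*Step 2: tilting keeps the rows independent.* Condition on $\mathcal I$ and fix $x$. Write $X_i\cdot x=m_i+a_i\cdot Z_i$, where $m_i=M_i\cdot x$ and $a_i=\tau J_i\circ x$. With $v_i=1+\|a_i\|^2$, we have
$$q_i:=\mathbb E[\varphi(X_i\cdot x)\mid\mathcal I]=(2\pi v_i)^{-1/2}e^{-m_i^2/(2v_i)}.$$
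Reweight the law of $Z$ by $\prod_i\varphi(X_i\cdot x)/q_i$. The rows remain independent, and now
$$Z_i\sim\mathcal N\big(-m_ia_i/v_i,\ I-a_ia_i^\top/v_i\big).$$
Under this law $X$ has the form required by Lemma 3.5, with $\|D\|_F^2\le\tau^2\sum_im_i^2/v_i$. Since $2\pi v_i\ge1$, we have $q_ie^{\lambda m_i^2/v_i}\le q_i^{1-2\lambda}$. Therefore, on $\mathcal G$,
$$\Big|\mathbb E\Big[F\det X\prod_i\varphi(X_i\cdot x)\ \Big|\ \mathcal I\Big]\Big|\le\sqrt{d!}\;e^{-\alpha d/4+\alpha d/16}\prod_iq_i^{1-2\lambda}.$$

*Step 3: integrating over $x$.* The $q_i$ are i.i.d. with mean $q(x)$. By Jensen's inequality, the last product has expectation at most $q(x)^{(1-2\lambda)d}$. Fubini's theorem applies because $|S|\le1$, and Lemma 3.6 yields
$$|\mathbb E[\mathbf 1_{\mathcal G}FS(X)]|\le e^{-\alpha d/4+\alpha d/16+\alpha d/8}=e^{-\alpha d/16}.$$
Adding $\mathbb P[\mathcal G^c]$ completes the proof. ∎

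**Remark 3.** The same proof applies to any other representation (1) of the same matrix $X$. It needs only that the pairs $(M_{ij},J_{ij})$ are i.i.d., with $\mathbb EM_{ij}=0$, $\mathbb EM_{ij}^2\le1-\alpha$ and $\tau^2\le C\alpha/p$.

## 4 Omitted Proofs from Section 3

### 4.1 Proof of Lemma 3.1

Suppose first that the law of $\xi$ equals $w\,\mathcal N(m,\sigma^2)+(1-w)\nu$. With probability $w$, take $(\mu,\chi)=(m,1)$. Otherwise, take $\mu\sim\nu$ and $\chi=0$. Then $\xi'$ has the law of $\xi$, and $\mathbb E\mu=0$, $\mathbb E\mu^2=1-4\alpha$. Moreover, $|\mathbb Ee^{iu\xi'}|\le1-w+we^{-\sigma^2u^2/2}$.

In the remaining case, the law of $\xi$ dominates $2w\,\mathrm{Unif}[m-2a,m+2a]$ for some $m$ and some $w,a>0$. Let $U\sim\mathrm{Unif}[m-a,m+a]$ and $\sigma=a/\sqrt{6\log d}$. Let $\bar\zeta$ be an independent standard normal conditioned on $|\sigma\bar\zeta|\le a$.

The variable $U+\sigma\bar\zeta$ lies in $[m-2a,m+2a]$ and has density at most $1/(2a)$. So the law of $\xi$ equals $w\,\mathrm{Law}(U+\sigma\bar\zeta)+(1-w)\nu$ for some law $\nu$. Define $(\mu,\chi)$ as before, with $U$ in place of $m$. Then $\mu+\sigma\chi\bar\zeta$ has the law of $\xi$. Replacing $\bar\zeta$ by $\zeta$ costs at most $\mathbb P[|\zeta|>\sqrt{6\log d}]\le2d^{-3}$ in total variation.

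We have $\mathbb E\mu=0$ and $\mathbb E\mu^2=1-4\alpha\,\mathbb E\bar\zeta^2$, with $3/4\le\mathbb E\bar\zeta^2\le1$. This gives both second moment bounds. The third moment is bounded because $|\sigma\bar\zeta|\le a$ and $\sigma\le a$. Finally, $|\mathbb Ee^{iu\xi'}|\le1-w+w|\sin(au)/(au)|$.

In both cases, $\alpha\le1/3$ follows from $0\le\mathbb E\mu^2\le1-3\alpha$. ∎

### 4.2 Proof of Lemma 3.3

We follow the usual scheme of ruling out nearly sparse null vectors and then bounding distances between rows [11, 1].

Suppose $x$ has $m$ coordinates of modulus at least $a$. With probability $1-(1-wp)^m$, the row $J_i$ contains a one in one of these positions. In that case $X_i\cdot x$ is conditionally Gaussian, with standard deviation at least $\tau a$. Hence
$$\mathbb P[|X_i\cdot x|\le t]\le e^{-wpm}+\frac t{\tau a},\qquad \mathbb P\Big[|X_i\cdot x|\le\frac{\tau a}2\Big]\le e^{-c\min(1,pm)}. \tag{6}$$

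Let $x^*_m$ denote the $m$-th largest modulus of a coordinate of $x$. Let $m_0$ be the least power of two above $3\log d/(wp)$. We claim that with probability $1-o(1)$, every nonzero $x$ orthogonal to $d-1$ rows of $X$ satisfies
$$x^*_{2m}>d^{-6}x^*_m\qquad\text{for }m=1,2,4,\dots,m_0/2.$$

Suppose the first violation occurs at $m$. Rescale so that $x_m^*=1$, which gives $x_1^*\le d^{6\log_2d}$. Keep the $2m$ largest coordinates, round them away from zero to multiples of $d^{-6}$, and set the others to zero. The resulting vector $x'$ has at least $m$ coordinates of modulus at least $1$, and $\|x-x'\|\le d^{-5}$. It belongs to a fixed set of size $\exp(Cm\log^2d)$.

The event $\|X\|_F\le d^2$ has probability $1-o(1)$. On this event, $d-1$ rows satisfy $|X_i\cdot x'|\le d^{-3}\le\tau/2$. By (6), for a fixed $x'$ this has probability at most
$$d\,e^{-c(d-1)\min(1,pm)}\le e^{-cm\log^7d},$$
where we used $pm\le C\log d$ and $pd\ge\log^8d$. A union bound over $x'$ and $m$ proves the claim.

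For each $i$, choose a unit vector $n_i$ orthogonal to all rows except $X_i$, as a function of those rows. By the claim, with probability $1-o(1)$ every $n_i$ has $m_0$ coordinates of modulus at least $a:=d^{-1-6\log_2d}$. By (6) and a union bound, with probability $1-o(1)$ we also have $|X_i\cdot n_i|\ge\tau ad^{-3}$ for all $i$. The vectors $n_i/(X_i\cdot n_i)$ are then the columns of $X^{-1}$, and the lemma follows. ∎

### 4.3 Proof of Proposition 3.4

Let $P$ be the projector in (2) for $g=Z$, and let $H$ be an independent standard Gaussian matrix. Define the path
$$Z_\theta=PZ+(I-P)(Z\cos\theta+H\sin\theta),\qquad X_\theta=M+\tau J\circ Z_\theta. \tag{7}$$
Every $X_\theta$ agrees with $X$ on all the measurements made. For fixed $\theta$, given $\mathcal F$, the matrix $Z_\theta$ has the same law as $Z$. Its derivative $\dot Z_\theta$ is conditionally independent of it, with law $\mathcal N(0,I-P)$. We have $X_0=X$, and we may take $X'=X_{\pi/2}$.

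**Counting zeros.** For a real trigonometric polynomial $h$ of degree at most $d$, let
$$N_t(h)=\{\theta\in[0,2\pi):0<|h(\theta)|\le t|h'(\theta)|\}.$$
This set is empty if $h\equiv0$. Otherwise, a real zero of multiplicity $j$ contributes length $(2j+o(1))t$ as $t\to0$. Thus $\lim_{t\to0}|N_t(h)|/(2t)\le2d$.

This ratio is also bounded uniformly in $h$. Factoring $h$ in the variable $e^{i\theta}$ gives $|h'/h|\le d+\sum_j|e^{i\theta}-z_j|^{-1}$, with at most $2d$ complex roots $z_j$. For $t\le1/(2d)$, each $\theta\in N_t(h)$ therefore has $e^{i\theta}$ within $4dt$ of a root, and so $|N_t(h)|\le Cd^2t$.

Let $f(Z)=\det(M+\tau J\circ Z)$. With $\zeta$ an independent standard normal, put
$$\kappa_t=\mathbb P\big[0<|f(Z)|\le t|\zeta|\,\|\nabla f(Z)\|_F\big].$$
For $h(\theta)=f(Z\cos\theta+H\sin\theta)$, each fixed $\theta$ lies in $N_t(h)$ with probability $\kappa_t$. Hence $2\pi\kappa_t=\mathbb E|N_t(h)|$, and dominated convergence gives
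$$\lim_{t\to0}\frac{\kappa_t}{2t}\le\frac d\pi. \tag{8}$$

**Zeros along the posterior path.** Now let $h(\theta)=\det X_\theta$. Let $u(X)$ be a measurably chosen unit left singular vector for the least singular value of $X$.

On the event in the proposition, $h$ is not identically zero and vanishes at some $\theta_0\in(0,\pi/2)$. Since $X_\theta\hat x_l=X\hat x_l$, for all $\theta$ near $\theta_0$ and all $l$ we have
$$|u(X_\theta)\cdot y_l|\le\varepsilon+\sigma_{\min}(X_\theta)\|\hat x_l\|\le2\varepsilon.$$
The indicator of that event is therefore at most
$$\liminf_{t\to0}\frac1{2t}\int_0^{\pi/2}\mathbf 1\Big\{\theta\in N_t(h),\ \max_l|u(X_\theta)\cdot y_l|\le2\varepsilon\Big\}\,d\theta. \tag{9}$$

Fix $\theta$. Given $\mathcal F$ and $Z_\theta$, the derivative $h'(\theta)$ is a centered Gaussian with standard deviation at most $\|\nabla f(Z_\theta)\|_F$. Also, $(M,J,(y_l),Z_\theta)$ has the same law as $(M,J,(y_l),Z)$. The integrand in (9) thus has expectation at most
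$$\mathbb P\Big[0<|f(Z)|\le t|\zeta|\,\|\nabla f(Z)\|_F,\ \ \max_l|u(X)\cdot y_l|\le2\varepsilon\Big].$$
The algorithm no longer appears in this expression. Since the labels are independent of $(M,J,Z,\zeta)$, it is at most $\kappa_t(2\varepsilon)^k$. By Fatou's lemma and (8), the expectation of (9) is at most $\frac\pi2\cdot\frac d\pi\,(2\varepsilon)^k$. ∎

### 4.4 Proof of Lemma 3.6

Let $\psi$ be the characteristic function of $X_{11}$, and let $\delta=\alpha/16$. The variable $X_{11}$ is centered, has variance in $[1,C]$, and has third absolute moment at most $C/\sqrt p$. Set $u_0=c\delta\sqrt p$ with $c$ small. Taylor's theorem and Lemma 3.1 give, respectively,
$$|\psi(u)|\le e^{-(1-\delta)u^2/2}\quad(|u|\le u_0),\qquad |\psi(u)|\le1-cp\alpha^2\quad(|u|>u_0).$$
Choose a positive integer $L=O(\log R/(p\alpha^2))$ with $(1-cp\alpha^2)^L\le R^{-2}$. Since $pd\ge\log^8d$ and $\alpha\ge c/\log d$, we have
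$$L\log R=o(\alpha d),\qquad \lambda d\log R=o(\alpha d). \tag{10}$$

Let $r(x)$ be the norm of $x$ after its $L$ largest coordinates in modulus are deleted. By Fourier inversion,
$$q(x)=\frac1{2\pi}\int e^{-t^2/2}\prod_j\psi(tx_j)\,dt.$$
When $|t|x^*_L\le u_0$, we apply the first bound on $\psi$ to the $d-L$ remaining coordinates. Otherwise we apply the second bound to the $L$ deleted ones. For $\|x\|\le R$, this gives
$$q(x)\le\frac{(1+(1-\delta)r(x)^2)^{-1/2}+R^{-2}}{\sqrt{2\pi}}\le\frac{e^\delta}{\sqrt{2\pi}\,\max(1,r(x))}.$$
The right side is at least $1/(3R)$, so
$$q(x)^{(1-2\lambda)d}\le(3R)^{2\lambda d}\,e^{\delta d}\,(2\pi)^{-d/2}\max(1,r(x))^{-d}.$$

Let $V_n$ be the volume of the unit ball in $\mathbb R^n$, and note that $V_{n-1}\le nV_n$. Summing over the positions of the deleted coordinates,
$$\int_{\|x\|\le R}\max(1,r(x))^{-d}dx\le\binom dL(2R)^L\int_{\mathbb R^{d-L}}\max(1,\|x'\|)^{-d}dx'.$$
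The last integral equals $\frac dLV_{d-L}$, so the right side is at most $d\,(2d^2R)^LV_d$. Stirling's formula gives $(2\pi)^{-d/2}V_d\le C/\sqrt{d!}$. Together with (10), these estimates bound the integral in the lemma by $e^{\alpha d/16+o(\alpha d)}/\sqrt{d!}$. ∎

## A Proof of Theorem 2.2

We show that the path (7) crosses a singular matrix very soon. The least singular value then varies by a constant factor over a constant fraction of that short time, while the estimate $\hat\lambda$ stays fixed. Throughout, $p=1$, so $\tau^2=4\alpha/w$.

**The sign changes quickly.** Write $Z=(Z^{(1)}+Z^{(2)})/\sqrt2$ with independent standard Gaussian matrices, and move $\tau J\circ Z^{(1)}/\sqrt2$ into $M$. The entries of the new $M$ have variance at most $1-3\alpha+2\alpha=1-\alpha$. By Remark 3, Theorem 3.2 remains valid when $Z^{(1)}$ is added to the side information.

Given $\mathcal F$, expand $S(X)$ in Hermite polynomials of the Gaussian vector $(I-P)Z$. Let $\beta_n$ be the expected squared norm of the degree-$n$ part, so that $\sum_n\beta_n\le1$. Given $\mathcal F$, the vector $(I-P)Z^{(1)}$ has correlation $1/\sqrt2$ with $(I-P)Z$, and $PZ^{(1)}$ is independent of this pair. Gaussian noise with correlation $t$ multiplies the degree-$n$ part by $t^n$ [9, Chapter 11]. Hence
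$$\sum_n2^{-n}\beta_n=\mathbb E\Big[\mathbb E[S(X)\mid\mathcal F,Z^{(1)}]^2\Big]\le2e^{-\alpha d/16},\qquad \mathbb E[S(X_0)S(X_\theta)]=\sum_n\beta_n\cos^n\theta.$$

The first relation gives $\sum_{n\le\alpha d/16}\beta_n=o(1)$. Set $\theta_1=8/\sqrt{\alpha d}$. Since $\cos\theta_1\le e^{-\theta_1^2/2}$, the second relation gives $\mathbb E[S(X_0)S(X_{\theta_1})]\le e^{-2}+o(1)$. By (4) and Lemma 3.3, $\det X_0$ and $\det X_{\theta_1}$ have opposite signs with probability at least $0.4$. In that case $s(\theta):=\sigma_{\min}(X_\theta)$ vanishes somewhere in $[0,\theta_1]$.

**The least singular value moves slowly.** Rebrova and Tikhomirov [10] prove that a square matrix with i.i.d. centered entries of unit variance satisfies
$$\mathbb P[\sigma_{\min}\le t/\sqrt d]\le Ct+e^{-cd}\qquad\text{for all }t>0,$$
with constants depending only on the entry law. Applying this to the original law of $\xi$, we can fix a constant $a>0$ with $\mathbb P[s(0)\ge2a/\sqrt d]\ge0.9$.

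The map $Z\mapsto\sigma_{\min}(M+\tau J\circ Z)$ is $\tau$-Lipschitz, so it is differentiable almost everywhere. For fixed $\theta$, the conditional law of $\dot Z_\theta$ therefore gives $\mathbb E\,s'(\theta)^2\le\tau^2$. By Markov's inequality, $\int_0^{\theta_1}s'(\theta)^2d\theta\le10\tau^2\theta_1$ with probability at least $0.9$. In that case, by Cauchy–Schwarz, $s$ varies by at most $a/(2\sqrt d)$ on every subinterval of $[0,\theta_1]$ of length
$$\ell:=\theta_1\min\Big\{1,\ \frac{a^2}{40\,d\tau^2\theta_1^2}\Big\}.$$
Since $d\tau^2\theta_1^2=256/w$, the ratio $\ell/\theta_1$ is a positive constant.

**Conclusion.** With probability at least $0.2$, all three events above hold. Then $[0,\theta_1]$ contains an interval of length $\ell$ on which $s\ge3a/(2\sqrt d)$, and another on which $s\le a/(2\sqrt d)$. The least eigenvalue $s(\theta)^2/d$ is at least $9a^2/(4d^2)$ on the first interval and at most $a^2/(4d^2)$ on the second. So $\hat\lambda$ errs by at least $a^2/d^2$ throughout one of them.

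The estimate $\hat\lambda$ is $\mathcal F$-measurable, so $(X_\theta,\hat\lambda)$ has the law of $(X,\hat\lambda)$ for every $\theta$. Averaging over $\theta\in[0,\theta_1]$ gives
$$\mathbb P\big[|\hat\lambda-\lambda_{\min}(W)|\ge a^2/d^2\big]\ge0.2\,\ell/\theta_1.$$
Returning from $\xi'$ to $\xi$ changes this probability by at most $2/d$, which proves the theorem. ∎
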